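# Generalization Bounds for Autoencoders Beyond the Frobenius Norm

Claude

*Autonomous unpublished manuscript*

**Abstract.** Margin bounds for autoencoders control the weights through their Frobenius norms. We show that much weaker norms suffice. For the entry-wise margin loss of Epstein and Meir, we prove a bound in terms of Schatten $p$-norms, for all $p\ge2$ at once, with no explicit factor of width, depth or input dimension. Up to logarithms, it decays with the sample size as $m^{-1/2}$ for every $p\le4$, and as $m^{-2/p}$ for $p>4$. Matching lower bounds show that $p=4$ is the exact threshold. The squared error of the same networks can converge as slowly as $m^{-1/p}$. We also prove a multiplicative bound that needs only spectral norms and the bottleneck dimension.

## 1. Introduction

An autoencoder (AE) is a network $f=dec\circ enc$ trained to return its input after passing it through a low-dimensional code. Epstein and Meir (2019) measured its quality by the fraction of entries not recovered with a prescribed margin, and bounded the gap between the test and training values of this loss. Their bound grows with the width, the depth, the input dimension and the Frobenius norms of the weights.

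Later work on supervised networks removed the width but kept the Frobenius norms. This is a real restriction. The singular values of trained matrices often follow a power law (Martin and Mahoney, 2021), and if they decay more slowly than $j^{-1/2}$, the Frobenius norm is itself a power of the width. The restriction also looks unavoidable: under any weaker Schatten norm, the Rademacher complexity is not $O(m^{-1/2})$ uniformly in the width (Golowich et al., 2018).

We show that this obstruction does not apply to the margin loss. A change of root-mean-square size $\epsilon$ in the output can move a Lipschitz loss by order $\epsilon$, but it can carry only an $O(\epsilon^2)$ fraction of the entries across the margin. We construct a chaining argument whose increments have this second-order size. As a result, a decay of $j^{-1/4}$ is enough.

Sections 2 and 3 cover earlier work and notation. Section 4 states and proves the main bound. Section 5 treats spectral norms alone, and Section 6 gives lower bounds.

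Our contributions are these. *(i)* We prove a size-independent bound for every Schatten exponent $p\ge2$, with rate $m^{-\min(1/2,\,2/p)}$ in general and $m^{-2/p}$ at zero training loss. *(ii)* We show that the bottleneck dimension can take the role of $p$, at the price of a necessary factor on the training loss. *(iii)* We show that the main bound is sharp up to logarithms, jointly in the norms, the sample size and the training loss.

## 2. Related Work

Epstein and Meir adapt the PAC-Bayesian argument of Neyshabur et al. (2018). Bartlett et al. (2017) give a related bound using $(2,1)$-norms, which are at least as large as Frobenius norms. Golowich et al. (2018) avoid the width at the cost of a product of Frobenius norms. Hsu et al. (2021) obtain a bound in terms of stable ranks, at rate $m^{-1/4}$.

The closest result is that of Shamir (2026), for scalar outputs and general Lipschitz activations. In the notation of Section 3, it bounds the Rademacher complexity by $\tilde O(B\Lambda(\Sigma_2/m)^{1/4})$. After normalization by the margin, our bound at $p=4$ is the square of this expression, with $\Sigma_2$ replaced by the smaller $\Sigma_4$.

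The spectrum-dependent bounds of Suzuki et al. (2020) and Ledent et al. (2025) require decay faster than $j^{-1/2}$ and $p\le2$, respectively, and both depend on the width. Fast rates at small training loss are known for smooth losses (Srebro et al., 2010). Wu and Zhu (2020) use the fact that averaging over $M$ outputs divides a Lipschitz constant by $\sqrt M$. For AEs, Lee and Raginsky (2018) bound the squared error of a decoder paired with its optimal encoder, and Liu et al. (2023) treat data near a manifold. We allow any learned encoder and any distribution on binary inputs.

Our proofs borrow several ideas.

- Sampling hidden units follows Hsu et al. and Shamir, and random descriptions of networks follow Daniely and Granot (2019).
- Estimating the top singular space separately, so that errors are paid for by a telescoping loss of norm, is Shamir's idea.
- We combine accuracies as in multilevel Monte Carlo (Giles, 2008) and multilevel Picard iteration (E et al., 2021).
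- PAC-Bayesian chaining is due to Audibert and Bousquet (2007). Gaussian perturbation of a linear read-out follows Langford and Shawe-Taylor (2002).

The new ingredient is the second-order chain of Section 4.1. It decides whether to count entries lying between the two margins, and so is related to the disambiguation of partial concepts (Alon et al., 2021).

## 3. Background

### 3.1 Autoencoders and the Margin Loss

Let $\mathcal D$ be a distribution on $\mathcal X\subseteq\{0,1\}^M$, where $\|x\|\le B$ on $\mathcal X$ and $0<B\le\sqrt M$. We observe $m\ge3$ independent samples, and write $\mathcal Dg$ and $\hat{\mathcal D}g$ for the expected and empirical means of $g$.

An AE of depth $d\ge2$ is $f=\chi\circ F$, where
$$F(x)=W_d\,\phi(W_{d-1}\cdots\phi(W_1x))\in\mathbb R^M .$$
The matrices are nonzero, $\phi$ is the ReLU, and $\chi:\mathbb R\to[0,1]$ is a fixed 1-Lipschitz map applied entry-wise, such as clipping or the sigmoid. The margin loss is
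$$l_\gamma(x)=\frac1M\sum_{j=1}^M\mathbf 1\Big(|x[j]-f(x)[j]|>\tfrac12-\gamma\Big),\qquad L_\gamma=\mathcal Dl_\gamma,\qquad \hat L_\gamma=\hat{\mathcal D}l_\gamma .$$

Fix $0<\gamma_1<\gamma_2<1/2$ and $0<\delta<1$, and put $\Delta=\gamma_2-\gamma_1$. Let $\sigma_l(W)$ denote the singular values of $W$. For $p\ge2$ define
$$r_i=\sum_l\frac{\sigma_l(W_i)^p}{\|W_i\|_2^p},\qquad \Sigma_p=\sum_{i=1}^dr_ir_{i+1},\qquad \Lambda=\prod_{i=1}^d\|W_i\|_2,\qquad \kappa=\frac{B\Lambda}{\Delta\sqrt M},$$
with $r_{d+1}=1$. Note that $\kappa\le\Lambda/\Delta$ and $\Sigma_p\ge d$. Each $r_i$ is nonincreasing in $p$ and equals $\|W_i\|_F^2/\|W_i\|_2^2$ at $p=2$. We quote the bound to be improved.

**Proposition 1** (Epstein and Meir, 2019). *With probability at least $1-\delta$, every AE of depth $d$ with at most $h$ units per layer satisfies, for $p=2$,*
$$L_{\gamma_1}\le\hat L_{\gamma_2}+O\left(\sqrt{\frac{Md^2h\ln(dh)\,\kappa^2\sum_{i\le d}r_i}{m}+\frac{\ln(dm/\delta)}{\Delta^2m}}\right).$$

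### 3.2 Relative Entropy

We write $KL(Z\|\pi)$ for the relative entropy of the law of $Z$ with respect to $\pi$. We use its convexity, its chain rule, the data processing inequality, and the change of measure inequality $\mathbb Eg(Z)\le KL(Z\|\pi)+\ln\mathbb E_\pi e^{g}$. The relative entropy of $\mathcal N(a,s^2I)$ with respect to $\mathcal N(0,s^2I)$ is $\|a\|^2/(2s^2)$.

Throughout, $c$ denotes a universal constant whose value may change. In particular, it does not depend on $p$.

## 4. Generalization Bounds for Autoencoders

Set
$$\varepsilon_p=\kappa^2\Big(\frac{\Sigma_p}{m}\Big)^{2/p}\ln^{15}m,\qquad \theta=\min\{1,p/4\},\qquad \beta=\frac{\ln^2m+\ln(1/\delta)}m .$$

**Theorem 2.** *With probability at least $1-\delta$, for all AEs of any depth and widths and all real $p\ge2$,*
$$L_{\gamma_1}\le\hat L_{\gamma_2}+c\big(\varepsilon_p^{\theta}+\sqrt\beta\big).$$
*In particular, $L_{\gamma_1}\le\hat L_{\gamma_2}+c\,\kappa^2\sqrt{\Sigma_4/m}\,\ln^{15}m+c\sqrt\beta$.*

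Since $\Sigma_2\le h\sum_{i\le d}r_i$, the case $p=2$ already divides the complexity term of Proposition 1 by at least $Md^2$, up to logarithms.

The main gain comes from larger $p$. Suppose that $d$ and $\kappa$ are of constant order, that $M$ and all widths except the bottleneck equal $h$, and that singular values decay as $j^{-1/4}$. Proposition 1 then needs about $h^{5/2}$ samples, and $\Sigma_2$ is still a power of $h$. Theorem 2 with $p=4$ needs a number of samples polylogarithmic in $h$.

The bound also controls $\mu(f)=\mathbb E\|f(x)-x\|$, the quantity through which reconstruction enters the semi-supervised analysis of Epstein and Meir.

**Corollary 3.** *On the event of Theorem 2,*
$$\mu(f)^2\le M\Big(\hat L_{\gamma_2}+(\tfrac12-\gamma_1)^2+c\big(\varepsilon_p^\theta+\sqrt\beta\big)\Big).$$

This follows by their argument. Entries counted by $l_{\gamma_1}$ have error at most $1$, the others have error at most $1/2-\gamma_1$, and Jensen's inequality applies.

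### 4.1 Proof of Theorem 2

We prove a sharper statement. It implies Theorem 2, which is trivial unless $\varepsilon_p,\beta\le1$.

**Theorem 4** (Refined form of Theorem 2). *With probability at least $1-\delta$, for all AEs and all real $p\ge2$,*
$$L_{\gamma_1}\le\hat L_{\gamma_2}+c\Big(\hat L_{\gamma_2}^{\,1-\theta}\varepsilon_p^{\theta}+\varepsilon_p+\sqrt{\hat L_{\gamma_2}\beta}+\beta\Big).$$

The proof has three steps. We first approximate the network on all but a $2^{-k}$ fraction of its output entries, for each $k$. We then turn these approximations into a decomposition of the loss whose $k$-th increment has size $2^{-k}$. Finally, we apply a PAC-Bayesian inequality to each increment.

We need two lemmas. The first is proved in Section 4.2.

**Lemma 5** (Compression). *There is a distribution $\pi_0$ on maps from $\mathcal X$ to Euclidean spaces, depending only on $\mathcal X$ and giving mass at least $1/2$ to the zero map, with the following property. Given an AE, $p\ge2$ and $0<\epsilon\le1$, put*
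$$\ell=\lceil\log_2(2/\epsilon)\rceil,\qquad N=\Sigma_p(6400\,\ell^3/\epsilon)^p .$$
*There is a random pair $(A,\Phi)$, a matrix and a map, such that for every $x\in\mathcal X$,*
$$\mathbb E\|A\Phi(x)-F(x)\|^2\le\epsilon^2B^2\Lambda^2,\qquad \mathbb E\|\Phi(x)\|^2\le10B^2 .$$
*Moreover, $\|A\|_F^2\le\epsilon^2\Lambda^2N$ always, and $KL(\Phi\|\pi_0)\le cN\ln^4N$.*

The second is a PAC-Bayesian form of a self-normalized inequality (compare Bercu and Touati, 2008).

**Lemma 6.** *Fix a distribution $\pi$ on functions $\mathcal X\to[-1,1]$. With probability at least $1-\delta$, every random function $D:\mathcal X\to[-1,1]$ satisfies $\mathbb E(\mathcal D-\hat{\mathcal D})D\le3\sqrt{vb}$, where*
$$v=\mathbb E(\mathcal D+\hat{\mathcal D})D^2+m^{-4},\qquad b=\frac{KL(D\|\pi)+\ln(m^2/\delta)}m .$$

*Proof.* For real $u$ we have $e^{u-u^2/2}\le1+u+u^2/2$, because
$$(1+u+u^2/2)\,e^{-u+u^2/2}\ge(1+u^2/2)^2-u^2\ge1 .$$
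Take $u=-\alpha D(x)$, with $D$ and $\alpha>0$ fixed. It follows that
$$\exp\Big(m\alpha(\mathcal D-\hat{\mathcal D})D-\tfrac12m\alpha^2(\mathcal D+\hat{\mathcal D})D^2\Big)$$
has mean at most $1$ over the sample.

Integrate over $\pi$, apply Markov's inequality, and change measure. A union bound gives $\mathbb E(\mathcal D-\hat{\mathcal D})D\le\alpha v/2+b/\alpha$ for every power of two $\alpha\in(1/(2m),m^2]$, as there are at most $m^2$ of them. If $b\le1$, then $\sqrt{b/v}\in[1/m,m^2]$, and we round it down to such an $\alpha$. If $b>1$, Cauchy–Schwarz gives the bound $\sqrt{2v}$. ∎

We now prove Theorem 4. Put
$$\lambda=\ln m,\qquad k_0=\lceil\log_2m\rceil,\qquad \tau_k=2^{-k},\qquad \eta=\frac{\Delta}{4k_0+2},\qquad s=\frac{\eta}{c_1B\sqrt\lambda},$$
where $c_1$ is a large constant. Choose an odd $J\le c\lambda$ with $2(k_0+1)e^{-J/32}\le m^{-4}$. None of these quantities depends on the network or on $p$.

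Given an AE and $p$, put $\varepsilon_0=\kappa^2(\Sigma_p/m)^{2/p}$ and $\varepsilon'=c_3\lambda^{13}\varepsilon_0$, with $c_3\ge1$ chosen in Step 3. We may assume that $\varepsilon',\beta\le1$, and then $\kappa^2\le m$. Let $k_*$ be the largest $k\le k_0$ with $\tau_k\ge\varepsilon'$. Thus
$$1/(2m)\le\tau_{k_*}\le\max\{2\varepsilon',1/m\}.$$
The random objects below are drawn independently of the input $x$.

**Step 1: approximating most entries.** For $0\le k\le k_*$, draw $J$ independent pairs $(A,\Phi)$ from Lemma 5 at accuracy
$$\epsilon_k=\frac{\eta\sqrt{\tau_kM}}{28B\Lambda}.$$
If $\epsilon_k>1$, use $A=0$ and $\Phi=0$, which satisfy the same two moment bounds. Add independent $\mathcal N(0,s^2)$ noise to the entries of each $A$, obtaining $\tilde A$. Let $F_k(x)$ be the entry-wise median of the $J$ vectors $\tilde A\Phi(x)$.

Fix $x$, and call entry $j$ *$k$-accurate* if $|F_k(x)[j]-F(x)[j]|\le\eta$. We claim that
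$$\Pr\big(\text{more than }\tau_kM\text{ entries are not }k\text{-accurate}\big)\le e^{-J/32}.\tag{1}$$

Consider one copy. By Markov's inequality, each of the bounds
$$\|A\Phi(x)-F(x)\|^2\le24\epsilon_k^2B^2\Lambda^2,\qquad\|\Phi(x)\|^2\le240B^2$$
fails with probability at most $1/24$. Under the first, at most $\tau_kM/8$ entries of $A\Phi(x)$ have error above $\eta/2$. Under the second, for large $c_1$, the noise moves a given entry by more than $\eta/2$ with probability at most $\tau_k/192$. It therefore does so for more than $\tau_kM/8$ entries with probability at most $1/24$.

So with probability at least $7/8$ the copy is *successful*, meaning that at most $\tau_kM/4$ of its entries have error above $\eta$. By Hoeffding's inequality, at most $J/4$ copies are unsuccessful, except with probability $e^{-J/32}$. In that case, an entry that is not $k$-accurate has error above $\eta$ in at least $J/4$ successful copies. Counting pairs of a copy and an entry gives (1).

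**Step 2: a chain with second-order increments.** Comparing each $F_k$ with a fixed threshold would not work, because entries near the threshold could change status at every level. We use two thresholds that move apart, and leave the status of an entry unchanged while it lies between them.

Let $\vartheta=(1-\gamma_1-\gamma_2)/2$ and $E_k[j]=|x[j]-\chi(F_k(x)[j])|$. Starting from $G_{-1}=\emptyset$, define sets $G_k=G_k(x)$ of entries as follows:

- if $E_k[j]>\vartheta+2k\eta$, then $j\in G_k$;
- if $E_k[j]\le\vartheta-2k\eta$, then $j\notin G_k$;
- otherwise, $j\in G_k$ exactly when $j\in G_{k-1}$.

For a set $G$ of entries, $|G|$ denotes its cardinality divided by $M$.

We also discard $G_k$ when it is small, which will give the fast rate. Draw $J2^k$ uniform entries. Put $H_k=G_k$ if at least $8J$ of the draws lie in $G_k$, and $H_k=\emptyset$ otherwise. Note that $H_0=\emptyset$. By Chernoff's bounds, except with probability $e^{-J}$,
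$$|G_k|\le4\tau_k\ \Rightarrow\ H_k=\emptyset,\qquad |G_k|\ge16\tau_k\ \Rightarrow\ H_k=G_k.\tag{2}$$

With probability at least $1-m^{-4}$, for every $k\le k_*$ the event in (1) does not occur and (2) holds. Suppose this is so.

An entry that is both $(k-1)$-accurate and $k$-accurate has $|E_k[j]-E_{k-1}[j]|\le2\eta$. If either of the first two rules applies to it at level $k$, the same rule applied at level $k-1$. Its status therefore does not change. Hence, for $1\le k\le k_*$,
$$|G_k\triangle G_{k-1}|\le3\tau_k .$$
Summing gives $|G_k\triangle G_{k_*}|\le3\tau_k$ for all $k\le k_*$.

By (2), $|H_k\triangle G_k|\le16\tau_k$, and so $|H_k\triangle H_{k-1}|\le51\tau_k$. If $H_k\ne\emptyset$, then $|G_k|>4\tau_k$, and so $|G_{k_*}|>\tau_k$. The last inequality also holds if $H_{k-1}\neq\emptyset$. Therefore
$$|H_k\triangle H_{k-1}|\le51\min\{\tau_k,|G_{k_*}|\}.\tag{3}$$

Since $(2k_*+1)\eta\le\Delta/2$, a $k_*$-accurate entry lies in $G_{k_*}$ if $l_{\gamma_1}$ counts it, and outside $G_{k_*}$ if $l_{\gamma_2}$ does not.

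Now define $\bar l(x)=\mathbb E|G_{k_*}(x)|$. Allowing for the exceptional probability $m^{-4}\le\tau_{k_*}$, we obtain
$$l_{\gamma_1}-2\tau_{k_*}\le\bar l\le l_{\gamma_2}+2\tau_{k_*}.\tag{4}$$

For $1\le k\le k_*$, draw $2^k$ fresh uniform entries $j$. Let $D_k(x)$ be the average over these draws of $\mathbf 1(j\in H_k)-\mathbf 1(j\in H_{k-1})$. Given the sets, $D_k(x)$ has mean $|H_k|-|H_{k-1}|$. Its second moment is at most $\rho^2+\tau_k\rho$, where $\rho=|H_k\triangle H_{k-1}|$. Telescoping, (3) and Jensen's inequality give, for every $x$,
$$\Big|\bar l(x)-\sum_{k=1}^{k_*}\mathbb ED_k(x)\Big|\le17\tau_{k_*},\qquad \mathbb ED_k(x)^2\le c\,\tau_k\min\{\tau_k,\bar l(x)\}+m^{-4}.\tag{5}$$

**Step 3: the cost of an increment.** The function $D_k$ is determined by three things:

- the at most $3J/\tau_k$ entries drawn for $H_{k-1}$, $H_k$ and $D_k$;
- the maps $\Phi$ of levels $0,\dots,k$;
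- the rows of the corresponding matrices $\tilde A$ that are indexed by the drawn entries.

Let $\pi_k$ be the law of the function obtained when the entries are uniform, the maps come from $\pi_0$, and the rows come from $\mathcal N(0,s^2I)$. This prior depends neither on the network nor on $p$.

Since $\kappa^2\le m$, we have $\ell\le c\lambda$ whenever Lemma 5 is used. At level $k$, its parameter $N$ is therefore at most
$$N_k=m\,(c_2\lambda^8\varepsilon_0/\tau_k)^{p/2}$$
for a universal $c_2$. If $c_3\ge c_2$, then $N_k\le m$ for $k\le k_*$. Also $\tau_kN_k$ is nondecreasing in $k$, because $p\ge2$.

The maps contribute at most $J\sum_{k'\le k}(c\lambda^4N_{k'}+1)\le c\lambda^5N_k+c\lambda^2$ to the relative entropy. A uniformly chosen row of level $k'$ contributes, on average, at most
$$\frac{\mathbb E\|A\|_F^2}{2s^2M}\le c\lambda\tau_{k'}N_{k'} .$$
All rows together thus contribute at most $(3J/\tau_k)(k+1)J\cdot c\lambda\tau_kN_k\le c\lambda^4N_k$. For a large enough $c_3$,
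$$KL(D_k\|\pi_k)\le m(\varepsilon'/\tau_k)^{p/2}+c\lambda^2.\tag{6}$$

Apply Lemma 6 to $\pi_1,\dots,\pi_{k_0}$, with $\delta/m$ in place of $\delta$. This gives a single event of probability at least $1-\delta$ that serves all networks and all $p$.

Put $V=\mathcal D\bar l$ and $\hat V=\hat{\mathcal D}\bar l$. If $V\le\hat V$, then (4) finishes the proof. Otherwise, (5) and (6) give
$$V-\hat V\le c\Big(\varepsilon'+\beta+\sqrt{V\beta}+\sum_{k=1}^{k_*}\sqrt{\tau_k\min\{\tau_k,V\}}\,(\varepsilon'/\tau_k)^{p/4}\Big).$$
Since $1/2\le\theta\le1$ and $\varepsilon'\le\tau_k$, we have
$$\sqrt{\tau_k\min\{\tau_k,V\}}\le\tau_k^\theta V^{1-\theta},\qquad(\varepsilon'/\tau_k)^{p/4}\le(\varepsilon'/\tau_k)^\theta .$$
The sum is therefore at most $k_0V^{1-\theta}\varepsilon'^{\,\theta}\le cV^{1-\theta}\varepsilon_p^\theta$. Hence
$$V\le\hat V+c\big(V^{1-\theta}\varepsilon_p^\theta+\varepsilon_p+\sqrt{V\beta}+\beta\big).$$
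Using $V^{1-\theta}\varepsilon_p^\theta\le\sqrt{V\varepsilon_p}+\varepsilon_p$, we first deduce $V\le c(\hat V+\varepsilon_p+\beta)$. Substituting this on the right and applying (4) proves Theorem 4. ∎

### 4.2 Proof of Lemma 5

By homogeneity we may assume that $\|W_i\|_2=1$ for all $i$, and multiply $A$ by $\Lambda$ at the end. In the moment estimates we may likewise assume $\|x\|\le1$.

**The input layer.** Embed the input isometrically as
$$y_0=\big(2^{-M/2}\langle g,x\rangle\big)_{g\in\{\pm1\}^M},$$
and compose $W_1$ with the transpose of this embedding. This changes neither $F$ nor the nonzero singular values. Write $y_i=\phi(W_iy_{i-1})$ for $i<d$.

If $v_l$ are the right singular vectors of $W_i$, define a distribution on the units of layer $i-1$ by
$$q_i(j)=r_i^{-1}\sum_l\sigma_l(W_i)^p\,v_l[j]^2 .$$
Put $\omega_g=\sqrt{2^Mq_1(g)}$ for an input unit and $\omega_j=1$ for a hidden unit. The function $g\mapsto\omega_g^2$ is a convex combination of functions $\langle g,v\rangle^2$ with $\|v\|=1$. Hence $\mathbb E\omega_g^4\le3$ for uniform $g$. The Jensen and Cauchy–Schwarz inequalities then give
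$$KL(q_1\|\mathrm{unif})\le\ln3,\qquad \mathbb E_{q_1}\langle g,x\rangle^2\le3\|x\|^2,\qquad \mathbb E_{q_1}\omega_g^{-1}\le1.\tag{7}$$

**Estimating one layer.** For $0\le b\le\ell$, put $t_b=2^{-b}/(20\ell)$ and $n_{i,b}=\lceil r_it_b^{-p}\rceil$. Then $t_\ell\le\epsilon/40$.

For $1<i<d$, let $P_i$ project onto the right singular vectors of $W_i$ with singular value above $1/2$, and let $u=\lceil\log_4d\rceil$. For $i\in\{1,d\}$, use $P_i=0$ and $u=0$. Define
$$|y|_i^2=\|P_i^\perp y\|^2+\|P_iy\|^2/d\le\|y\|^2 .$$

Fix $i,b$ and drop these indices. Let $W^{[t]}$ retain the singular values of $W$ above $t$. By the definition of $q$, the $j$-th columns of $W^{[t]}$ and $P$ have squared norms at most $rt^{2-p}q(j)$ and $2^prq(j)$, respectively.

Draw $n$ independent units $j$ from $q$. We call each draw a *slot*. Let $O$ map $y$ to the $n$ numbers $y[j]/\sqrt{nq(j)}$, and let $S=O^\top O$. Then $\mathbb EW^{[t]}S=W^{[t]}$ and $\mathbb EPS=P$. The column bounds yield
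$$\mathbb E\|W^{[t]}(S-I)y\|^2\le t^2\|y\|^2,\qquad \mathbb E\|P(S-I)y\|^2\le\tfrac14\|y\|^2,\tag{8}$$
$$\|W^{[t]}O^\top\|_F^2\le rt^{2-p}\le n,\qquad \|PO^\top\|_F^2\le n.\tag{9}$$

Take independent copies $O_0,\dots,O_u$, with corresponding $S_0,\dots,S_u$, and set
$$R=(I-PS_u)\cdots(I-PS_1),\qquad T^\circ=W^{[t]}\big(I+(S_0-I)R\big).$$
Each factor of $R$ preserves $P^\perp y$. By (8), the factor applied to $y$ leaves a $P$-component of mean square at most $\|y\|^2/4$. Iterating gives
$$\mathbb E\|Ry\|^2\le\tfrac43\|P^\perp y\|^2+4^{-u}\|Py\|^2\le\tfrac43|y|_i^2 .$$
So $T^\circ y$ has mean $W^{[t]}y$ and variance at most $\frac43t^2|y|_i^2$.

The estimator reads $y$ only at its slots. To see this, put $w_0=0$ and
$$w_k=w_{k-1}+PO_k^\top(O_ky-O_kPw_{k-1}).$$
Then $w_u=y-Ry$, and
$$T^\circ y=W^{[t]}w_u+W^{[t]}O_0^\top(O_0y-O_0Pw_u).$$
Thus $T^\circ y=U(O_0y,\dots,O_uy)$ for a matrix $U$, and (9) gives $\|U\|_2\le(1+n)^{u+1}$.

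For $i<d$ we round $U$. Put $\nu=t_\ell/d$. Consider the entry in row $j'$ and in the column of a slot holding unit $j$. Round it to an adjacent multiple of $\nu\sqrt{q_{i+1}(j')}\,\omega_j$, independently and without bias. Rows with $q_{i+1}(j')=0$ are left alone.

Rounding adds variance at most $(u+1)\nu^2\|y\|^2/4$ for $i>1$. For $i=1$ we only use $y\in\{0,y_0\}$, and by (7) it adds at most $3\nu^2\|y\|^2/4$. Both are at most $t^2|y|_i^2$.

Call the resulting operator $T_{i,b}$, with $T_{d,b}=T^\circ$. Draw all these operators independently. Since $\|(W-W^{[t]})y\|\le t|y|_i$, we have
$$\mathbb ET_{i,b}=W_i^{[t_b]},\qquad \mathbb E\|(T_{i,b}-W_i)y\|^2\le4t_b^2|y|_i^2.\tag{10}$$

**Combining the levels.** For $0\le a\le\ell$, let $y_0^a=y_0$ and
$$z_i^a=\sum_{b<a}T_{i,b}\big(y_{i-1}^{\ell-b}-y_{i-1}^{\ell-b-1}\big)+T_{i,a}\,y_{i-1}^{\ell-a},\qquad y_i^a=\phi(z_i^a).\tag{11}$$
Write $\|Z\|_*=(\mathbb E\|Z\|^2)^{1/2}$. Put $\alpha_0=0$ and
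$$\alpha_i=\max_a\frac{\|z_i^a-W_iy_{i-1}^\ell\|_*}{t_a},\qquad \psi_i^2=\mathbb E|y_{i-1}^\ell|_i^2 .$$
Then $\|y_i^a-y_i^b\|_*\le(t_a+t_b)\alpha_i$.

If every $T_{i,b}$ in (11) is replaced by $W_i$, the sum telescopes to $W_iy_{i-1}^\ell$. Using (10) and $t_bt_{\ell-b}=t_0t_\ell$, we get
$$\|z_i^a-W_iy_{i-1}^\ell\|_*\le(6\ell+4)\,t_0t_\ell\,\alpha_{i-1}+2t_a\psi_i .$$
Hence
$$\alpha_i\le\tfrac12\alpha_{i-1}+2\psi_i,\qquad\text{and so}\qquad\sum_{i\le k}\alpha_i^2\le16\sum_{i\le k}\psi_i^2.\tag{12}$$

**Accumulating the error.** Let $\xi_i=y_i^\ell-y_i$ and $\zeta_i=z_i^\ell-W_iy_{i-1}^\ell$. Then $\|\xi_i\|\le\|W_i\xi_{i-1}+\zeta_i\|$.

Let $1<i<d$. By (10), the mean of $\zeta_i$ given the earlier layers is orthogonal to the range of $W_iP_i$. So is $W_iP_i^\perp\xi_{i-1}$, and $\|W_iP_i^\perp\|_2\le1/2$. Therefore
$$\|\xi_i\|_*^2\le\|\xi_{i-1}\|_*^2-\tfrac12\|P_i^\perp\xi_{i-1}\|_*^2+2t_\ell^2\alpha_i^2.\tag{13}$$
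This also holds for $i=1$, since $\xi_0=0$.

For $1<i<d$ we have $\|y_i\|^2\le\|y_{i-1}\|^2-\frac34\|P_i^\perp y_{i-1}\|^2$. Telescoping gives $\sum_{i<d}|y_{i-1}|_i^2\le4$. Put $\Theta_k=\sum_{i\le k}\|P_i^\perp\xi_{i-1}\|_*^2$ and $X=\max_{i<d}\|\xi_i\|_*^2$. For $k<d$ it follows that
$$\sum_{i\le k}\psi_i^2\le2(4+\Theta_k+X).$$
Summing (13) and using (12), we get
$$\|\xi_k\|_*^2+\tfrac12\Theta_k\le64t_\ell^2(4+\Theta_k+X).$$

As $64t_\ell^2\le1/25$, this gives $\sqrt X\le17t_\ell\le1/2$ and $\Theta_{d-1}\le1/2$. In particular $\psi_d\le3/2$, and (12) gives $\alpha_{d-1}\le13$ and $\alpha_d\le10$. Thus
$$\|z_d^\ell-F(x)\|_*\le27t_\ell\le\epsilon .$$

**The read-out.** Each $T_{d,b}$ has the form $W_d^{[t_b]}O^\top O$. Let $A$ concatenate the $\ell+1$ blocks $W_d^{[t_b]}O^\top$. Let $\Phi(x)$ stack the images, under the corresponding $O$, of the arguments of $T_{d,b}$ in the formula for $z_d^\ell$. Then $A\Phi(x)=z_d^\ell$. By (9),
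$$\|A\|_F^2\le(\ell+1)\,r_d\,t_\ell^{2-p}\le\epsilon^2N .$$
Since $\mathbb E\|Oy\|^2\le\|y\|^2$, we also have
$$\mathbb E\|\Phi(x)\|^2\le(\tfrac32+26t_0)^2+\sum_{a\ge1}(39t_a)^2\le10 .$$

**Describing $\Phi$.** For a sampled unit $j$ of layer $i$, put $\tilde y_i^a[j]=\omega_j\,y_i^a[j]/\sqrt{q_{i+1}(j)}$. For an input unit $g$, this equals $\langle g,x\rangle$. The rounding ensures that, for $i<d$,
$$\frac{(T_{i,a}\,y_{i-1}^{a'})[j']}{\sqrt{q_{i+1}(j')}}=\frac{\nu}{\sqrt{n_{i,a}}}\sum_{\text{slots }j\text{ of }T_{i,a}}Z[j',j]\;\tilde y_{i-1}^{a'}[j]\tag{14}$$
with integer coefficients $Z[j',j]$.

We record:

- the integers $d$, $\ell$ and $n_{i,b}$;
- the sign vectors held by the input slots;
- the coefficient $Z[j',j]$ for every slot $j'$ of $T_{i+1,b}$ and every slot $j$ of $T_{i,a}$ with $a+b\le\ell$.

At a slot $j'$ of $T_{i+1,b}$, this record and $x$ determine $\tilde y_i^a[j']$ for all $a\le\ell-b$. This follows by induction on $i$ from (11), (14) and the homogeneity of $\phi$. Indeed, $z_i^a$ uses $T_{i,b'}$ only for $b'\le a$, and applies it only to vectors $y_{i-1}^{a'}$ with $a'\le\ell-b'$. In particular, the record determines $\Phi$.

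To count the coefficients, note that $t_0t_\ell\ge\epsilon/(1600\ell^2)$, so
$$\sum_{i<d}\ \sum_{a+b\le\ell}n_{i,a}n_{i+1,b}\le4(\ell+1)^2\,\Sigma_p\,(t_0t_\ell)^{-p}\le N .$$
Since $u+1\le c\ln N$, at most $cN\ln^2N$ coefficients are recorded. Averaging over $j'\sim q_{i+1}$ with Cauchy–Schwarz, and then using (7), each satisfies
$$\mathbb E|Z|\le1+(1+N)^{u+1}/\nu\le1+(1+N)^{u+2}.$$
There are at most $N$ other integers, each at most $N$, and at most $N$ sign vectors.

Let the prior draw sign vectors uniformly, and draw each integer $z$ with probability proportional to $(1+|z|)^{-2}$. An integer then costs at most $1+2\ln(1+|z|)$, and a sign vector costs at most $\ln3$ by (7). By the chain rule and Jensen's inequality, the record has relative entropy at most $cN\ln^4N$. Take $\pi_0$ to be the equal mixture of the induced law of $\Phi$ and the point mass at the zero map. ∎

## 5. Autoencoders and the Bottleneck

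As $p\to\infty$ only spectral norms are controlled, and Theorem 4 stops improving with $m$. An AE has a further resource, however. Its target is its input, so a small training loss certifies that the sample itself is nearly low-dimensional.

**Theorem 7.** *With probability at least $1-\delta$, for every $N_b\ge3$, every AE with a hidden layer of at most $N_b$ units satisfies*
$$L_{\gamma_1}\le c\,\Gamma\Big(\hat L_{\gamma_2}+(1+\kappa)^2\Big(\frac{\ln m}m\Big)^{2/N_b}+\beta\Big),\qquad\Gamma=1+\frac{\Lambda^2}{\Delta^2}.$$

The other layers may have any size and any spectrum. Remark 9 shows that the factor $\Lambda^2$ is needed. The proof uses sample compression (Littlestone and Warmuth, 1986) with a net of sample points, as in Gottlieb et al. (2014).

*Proof.* Split the network at the bottleneck, and write $\Lambda=\Lambda_{enc}\Lambda_{dec}$. Let $\rho(x,x')=\|x-x'\|^2/M$ be the normalized Hamming distance. Then
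$$l_{\gamma_1}(x)\le l_{\gamma_2}(x')+\Gamma\rho(x,x'),\tag{15}$$
$$\rho(x,x')\le l_{\gamma_2}(x)+l_{\gamma_2}(x')+\frac{\Lambda_{dec}^2\|enc(x)-enc(x')\|^2}{4\Delta^2M}.\tag{16}$$
For (15), an entry counted by $l_{\gamma_1}(x)$ but not by $l_{\gamma_2}(x')$ has different input bits, or outputs more than $\Delta$ apart. For (16), an entry with different input bits that is counted by neither loss has outputs at least $2\gamma_2\ge2\Delta$ apart.

Keep $\tau_k$ and $k_0$ from Section 4.1. For a set $I$ of $n$ sample indices and $1\le k\le k_0$, let
$$U=\{x:\rho(x,x_i)>3\tau_k\text{ for all }i\in I\}.$$
Given the points indexed by $I$, the number $Y$ of sample points in $U$ is binomial, and $\mathbb Ee^{-Y}\le e^{-(m-n)\mathcal D(U)/2}$. Apply Markov's inequality with failure probability $\delta m^{-n-1}/e$, and sum over $I$ and $k$. With probability at least $1-\delta$, for all $I$ and $k$,
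$$\mathcal D(U)\le2\hat{\mathcal D}(U)+c\,\frac{n\ln m}m+c\beta .$$

Given the AE and $k$, consider the sample points with $l_{\gamma_2}\le\tau_k$. Choose a maximal subset $I$ whose codes are pairwise more than $2\Delta\sqrt{M\tau_k}/\Lambda_{dec}$ apart. The codes have norm at most $B\Lambda_{enc}$, so a volume comparison gives $n\le(1+\kappa/\sqrt{\tau_k})^{N_b}$.

By (16), no sample point with $l_{\gamma_2}\le\tau_k$ lies in $U$. By (15), $l_{\gamma_1}\le4\Gamma\tau_k$ outside $U$. With $\varepsilon=(1+\kappa)^2(\ln m/m)^{2/N_b}$, we get
$$\mathcal D(l_{\gamma_1}>4\Gamma\tau_k)\le2\hat{\mathcal D}(l_{\gamma_2}>\tau_k)+c\min\{1,(\varepsilon/\tau_k)^{N_b/2}\}+c\beta .$$
Multiply by $\tau_k$ and sum over $k$. For $z\in[0,1]$,
$$z-\tau_{k_0}\le\sum_{k=1}^{k_0}\tau_k\mathbf 1(z>\tau_k)\le2z .$$
Since $N_b\ge3$, the middle terms sum to at most $c\varepsilon$. Thus $L_{\gamma_1}/(4\Gamma)\le4\hat L_{\gamma_2}+c\varepsilon+c\beta$. ∎

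## 6. Lower Bounds

We now show that both terms of Theorem 4 involving $\varepsilon_p$ are attained, up to logarithms. In this section $\chi$ is clipping to $[0,1]$, and $B=\sqrt M$.

**Theorem 8.** *Let $p\ge2$, $K\ge\Delta^{-2}$ and $Q\ge1$, and suppose that $\varepsilon=K(Q/m)^{2/p}\le1/2$. Call an AE admissible if it has depth three, $\kappa^2\le cK\ln^5m$ and $\Sigma_p\le cQ\ln^2m$. Each of the following holds for some $M$ and $\mathcal D$.*

1. *For every sample, some admissible AE has $\hat L_{\gamma_2}=0$ and $L_{\gamma_1}\ge\varepsilon/16$.*
2. *For a prescribed $\tau\in[\varepsilon,1/2]$, with probability at least $1/40$, some admissible AE has $\hat L_{\gamma_2}\le\tau$ and $L_{\gamma_1}-\hat L_{\gamma_2}\ge\tau^{1-p/4}\varepsilon^{p/4}/40$.*
3. *For every sample, the expected value of $\|f(x)-x\|^2/M$ exceeds its empirical value by at least $\Delta\sqrt\varepsilon/4$ for some admissible AE.*

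Part 1 rules out the rate $m^{-1/2}$ for $p>4$. Part 3 is an AE form of the obstruction of Golowich et al. (2018). Together with Theorem 2, it shows that the margin loss has a strictly better worst-case rate than the squared error for every $p>2$. The second layer below uses the ability of a ReLU layer of small spectral norm to memorize orthogonal vectors, as in Vardi et al. (2022).

*Proof.* Take $\tau\le1/2$ and $n=2^q$ with $2\le n<4m$ and $n\le m(\varepsilon/\tau)^{p/2}$. Put $t=\sqrt{\tau/K}$, so that $nt^p\le Q$.

Let $M\ge2/\tau$ be a multiple of $2q$. For $a\in\{0,1\}^q$, let the first half of $x_a$ repeat each bit of $a$ equally often, and let the second half consist of ones. Let $\mathcal D$ be uniform on these $n$ points. The vector $\bar a=(a,1)$ is the image of $x_a$ under a linear map of squared norm $2q/M$.

The Walsh vectors $h_a=n^{-1/2}((-1)^{\langle v,a\rangle})_{v\in\{0,1\}^q}$ are orthonormal. For $S\subseteq\{0,1\}^q$, let $\Pi_S$ project onto the span of $\{h_a:a\in S\}$.

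*First layer.* It computes $\bar a$ and the units $n^{-1/2}\phi(\langle v,a\rangle-j)$, for all $v$ and $0\le j<q$. Its rank is at most $q+1$, and summing the squared row norms of these units gives $\|W_1\|_2^2\le6q^4/M$. For integers $0\le z\le q$,
$$(-1)^z=1-2\phi(z)+4\sum_{j=1}^{q-1}(-1)^{j-1}\phi(z-j).$$
So $h_a$ is the image of this layer under a linear map of squared norm at most $17q$.

*Second layer.* It computes $\bar a$ and the two vectors $\phi(\pm t\,\Pi_Sh_a/\sqrt{34q})$. Its matrix stacks a coordinate projection of rank $q+1$ on a matrix of norm at most $t$ and rank at most $n$. Hence $1\le\|W_2\|_2^2\le2$ and $r_2\le q+1+nt^p$. The indicator $\mathbf 1(a\in S)$ is a multiple of the sum of the last $2n$ units, and this functional has squared norm $68q/t^2$.

*Third layer.* Choose $\alpha\in[0,1]$ and $w\in\mathbb R^{M/2}$ with $\|w\|^2\le4\Delta^2\tau M$. The layer outputs the first half of $x_a$, followed by $(\alpha,\dots,\alpha)-\mathbf 1(a\in S)\,w$. Its rank is at most $q+2$, and $\|W_3\|_2^2\le cq\Delta^2KM$.

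Altogether $\kappa^2\le cq^5K$ and $\Sigma_p\le cq^2Q$, so the AE is admissible. Its hidden widths do not depend on $M$, which may be taken larger than both.

For Parts 1 and 2, let $\alpha=1/2+\gamma_2$. Let $w$ equal $2\Delta$ on $\lfloor\tau M\rfloor$ entries and $0$ elsewhere. Then
$$l_{\gamma_1}(x_a)=l_{\gamma_2}(x_a)=\tau'\,\mathbf 1(a\in S)\quad\text{for some }\tau'\in[\tau/2,\tau].$$
Part 1 follows by taking $\tau=\varepsilon/4$ and $2m\le n<4m$, with $S$ the set of unobserved indices.

For Part 2, note that $2\le m(\varepsilon/\tau)^{p/2}\le m$, and round this number down to a power of two $n$. Let $Y_a$ count the occurrences of $x_a$, and take $S=\{a:Y_a<m/n\}$. The gap is $\tau'T$, where
$$T=\frac1{2m}\sum_a|Y_a-m/n| .$$
Each $Y_a$ has variance $v\in[m/(2n),m/n]$ and fourth central moment at most $3v^2+v\le5v^2$. Hölder's inequality gives $\mathbb E|Y_a-m/n|\ge\sqrt{v/5}$. Thus $\mathbb ET\ge\sqrt{n/(40m)}$, while $\mathbb ET^2\le n/(4m)$. By the Paley–Zygmund inequality, $T\ge\mathbb ET/2$ with probability at least $1/40$. This gives Part 2.

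For Part 3, take $\tau$, $n$ and $S$ as in Part 1. Let $\alpha=1/2$, and let every entry of $w$ equal $\Delta\sqrt\varepsilon$. On an unobserved point, $\|f(x)-x\|^2/M$ exceeds its training value by at least $\Delta\sqrt\varepsilon/2$. Such points have mass at least $1/2$. ∎

**Remark 9.** At fixed margins, the factor $\Lambda^2$ on the training loss in Theorem 7 is optimal. Take an integer $K\ge1$, a power of two $n\ge2m$, and $M=2Kn$. Let $x_a$ consist of the $n$ entries of $(1+\sqrt n\,h_a)/2$, followed by ones. Let $\mathcal D$ be uniform on these points, and let $S$ be the set of unobserved indices.

A first layer of norm $O(1)$ computes the number $\sqrt M$ and the vectors $\phi(\pm\sqrt n\,\Pi_Sh_a)$. A second layer of norm $O(1)$ computes the two-dimensional code $(\sqrt M,\sqrt n\,\mathbf 1(a\in S))$. A third layer of norm $O(\sqrt K)$ outputs all ones, subtracting $\mathbf 1(a\in S)$ on $Kn$ of the constant entries. Then $\Lambda^2\le cK$ and $\hat L_{\gamma_2}\le1/(2K)$, but $L_{\gamma_1}\ge1/4$, however large $m$ is.

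## 7. Conclusion

We have determined, up to logarithms, the worst-case generalization gap of the entry-wise margin loss in terms of $\kappa$ and $\Sigma_p$. The rate $m^{-1/2}$ survives up to $p=4$ and no further. With spectral norms alone, the bottleneck still gives a multiplicative guarantee.

The results have limits. We did not optimize the power of $\ln m$, so the improvement is asymptotic rather than numerical. The lower bounds use depth three and one layer with large $r_i$, so finer bounds may hold for other profiles $(r_1,\dots,r_d)$. We have not shown that the exponent $2/N_b$ in Theorem 7 is optimal. Finally, Lemma 5 uses the homogeneity of the ReLU, and we leave other activations open.
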